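\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\wce}{wce}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Universal positive weights and exact asymptotics]{Universal positive weights and exact error asymptotics for Monte Carlo integration on closed manifolds}
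\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For Sobolev spaces $H^s_p$ on a closed Riemannian manifold, the worst case integration error with optimized nonnegative weights is known to be bounded by a power of the covering radius. We replace this bound by a sharp one. Every finite point set carries a single family of positive weights, close to the Voronoi volumes, that is as good as the best real weights up to a constant, simultaneously for all $1\leq p\leq\infty$ and $s>d/p$. For $n$ random points and optimized nonnegative weights, we then determine the error up to a factor $1+o(1)$, together with the exact exponent of its upper tail. The order is $n^{-s/d}$ for $p>1$ and $(\log(n)/n)^{s/d}$ for $p=1$. The limiting constants depend on the manifold only through its dimension and volume.
\end{abstract}

\maketitle

\section{Introduction}
In statistics and numerical analysis, integrals often have to be computed from function values at points that the user cannot choose. Let $\M$ be a closed $d$-dimensional Riemannian manifold with normalized measure $\mu$, and let $\int_\M f\dd\mu$ be approximated by
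\begin{equation*}
\sum_{j=1}^n w_jf(x_j).
\end{equation*}
For independent samples and $w_j=1/n$, smoothness of $f$ does not improve the Monte Carlo rate $n^{-1/2}$. Weights that are adapted to the points can do better, cf.~\cite{Briol}, but in the Sobolev space $H^s_p(\M)$ no points and weights beat the order $n^{-s/d}$, cf.~\cite{Brandolini}. Nonnegative weights are of special interest because they are stable and preserve positivity.

Ehler, Gr\"af, and Oates \cite{EGO} proved that optimized nonnegative weights have worst case error $\lesssim\rho_n^s$, where $\rho_n$ is the covering radius. For random points, they deduced moment and tail bounds at the level $(\log(n)/n)^{s/d}$. Krieg and Sonnleitner \cite{KS1,KS2} showed for $1<p<\infty$ that the error of optimized \emph{real} weights is equivalent to $\|\delta^s\|_{L_q}$, where $\delta$ is the distance to the point set and $1/p+1/q=1$. This removes the logarithm, but their weights may be negative and depend on the smoothness. Positive weights on random points in general reproducing kernel Hilbert spaces are studied in \cite{Hayakawa,NSU}; for $H^s_2(\M)$, the bound in \cite{NSU} is again $(\log(n)/n)^{s/d}$. See also \cite{SGL} for matrix manifolds. Asymptotic constants for random points have been computed for Lipschitz classes, and their existence in related Sobolev recovery problems has been conjectured, cf.~\cite{HKNPU,Novak}.

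This paper sharpens the results of \cite{EGO} in two steps. First, Theorem \ref{th:main} provides, for arbitrary points, explicit positive weights with error $\asymp\|\delta^s\|_{L_q}$, and shows that no real weights have a smaller order. The same weights work for all $1\leq p\leq\infty$ and all $s>d/p$, with no upper limit on $s$. Second, we pass from orders to exact asymptotics. Let $e_n$ be the error of $n$ random points with optimized nonnegative weights, and suppose for simplicity that $\M$ has volume one. For $p>1$, Theorem \ref{th:exact} yields $n^{s/d}e_n\to\sC$ almost surely and
\begin{equation*}
\log\PP\big(n^{s/d}e_n>\tau\big)\sim-\Big(\frac{\tau^q-\sC^q}{\sA^q}\,n\Big)^{\frac{d}{sq+d}},\qquad\tau>\sC.
\end{equation*}
Here, $\sC$ is defined through a Poisson process, and $\sA$ is the best constant in an inequality on $\R^d$. For $p=1$, Theorem \ref{th:one} yields $e_n\sim\sA(\log(n)/n)^{s/d}$ and the exact polynomial tail exponent.

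Several ingredients go back to earlier work. The quantity $\|\delta^s\|_{L_q}$ is taken from \cite{KS1,KS2}. For a fixed bandwidth, positive weights on scattered points are obtained in \cite{MNW,FM}, and correcting a Voronoi approximation by a Neumann series is familiar from irregular sampling \cite{FG}. We let the bandwidth vary in space, using a slowly varying majorant of $\delta$ in the spirit of \cite{DR,Hangelbroek}. Local Poisson approximation is standard in stochastic geometry \cite{PY}, and upper tails caused by one localized defect are known for spatial random graphs \cite{CH,HW}. In contrast to the functionals treated there, the worst case error is not a sum of local terms. Section \ref{sec:local} is devoted to this difficulty.

\section{Preliminaries}
Throughout, $\M$ is a smooth, connected, closed Riemannian manifold of dimension $d$ with normalized measure $\mu$, Laplace--Beltrami operator $\Delta$, and open geodesic balls $B(x,r)$. The open $r$-neighborhood of $Z\subset\M$ is $Z^r$, and $\B$ is the open unit ball in $\R^d$. We always assume
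\begin{equation*}
1\leq p\leq\infty,\qquad s>d/p,\qquad\tfrac1p+\tfrac1q=1,\qquad\alpha:=\tfrac sd+\tfrac1q.
\end{equation*}
The space $H^s_p(\M)$ is normed by $\|(I-\Delta)^{s/2}f\|_p$. For distinct points $X=\{x_j\}_{j=1}^n$ and real weights, put
\begin{equation*}
\wce(\{(x_j,w_j)\}_{j=1}^n,H^s_p(\M)):=\sup_{\|f\|_{H^s_p}\leq1}\Big|\int_\M f\dd\mu-\sum_{j=1}^nw_jf(x_j)\Big|
\end{equation*}
and
\begin{equation*}
e_n:=\vol(\M)^{-s/d}\min_{w_1,\ldots,w_n\geq0}\wce(\{(x_j,w_j)\}_{j=1}^n,H^s_p(\M)).
\end{equation*}
We write $\delta(x):=\dist(x,X)$ and $\rho_n:=\max\delta$. The constants $c,C$ and those in $\lesssim$ may depend on $\M$, $s$, $p$, and on parameters fixed beforehand, but never on $n$ or $X$.

Rescaling the metric to unit volume turns $I-\Delta$ into $c_0^{-1}(c_0I-\Delta)$ with $c_0=\vol(\M)^{2/d}$. In all proofs and auxiliary results, we therefore assume $\vol(\M)=1$ and use the norm $\|\Lambda f\|_p$, where
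\begin{equation*}
L:=c_0I-\Delta,\qquad\Lambda:=L^{s/2}.
\end{equation*}
This leaves $e_n$ unchanged. We call $f$ \emph{admissible} if $\|\Lambda f\|_p\leq1$, $f\leq0$ on $X$, and $\int f\dd\mu\geq0$. In the dual space, the sum of a closed ball and the cone generated by the $n$ point evaluations is convex and weak-$*$ closed. Hence, the Hahn--Banach theorem gives
\begin{equation}\label{eq:dual}
e_n=\sup\Big\{\int_\M f\dd\mu:f\text{ admissible}\Big\}.
\end{equation}

We rely on two classical facts.
\begin{itemize}
\item[(F1)] For $m\in C_c^\infty(\R)$ and $N>0$, the kernel of $m(r^2L)$ and $r$ times its gradient in $x$ are $O\big(r^{-d}(1+\dist(x,y)/r)^{-N}\big)$, uniformly in $0<r\leq1$, cf.~\cite[Section 4]{GM}.
\item[(F2)] $\Lambda$ is a classical pseudodifferential operator of order $s$ with principal symbol $|\xi|_x^s$, cf.~\cite{Seeley,Taylor}. In particular, its kernel is smooth and $O(\dist(x,y)^{-d-s})$ off the diagonal.
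\end{itemize}
For $0<r\leq1$, and with $\sigma:=s/2$ unless stated otherwise, define
\begin{equation*}
W_r(x,y):=\frac{r^\sigma}{(r+\dist(x,y))^{d+\sigma}},\qquad W_rg(x):=\int_\M W_r(x,y)|g(y)|\dd\mu(y).
\end{equation*}
Let $W_{r,p}g:=(W_r|g|^p)^{1/p}$ and $W_{r,\infty}g:=\|g\|_\infty$. We have $W_r1\lesssim1$ and $W_{ar}\leq a^{-d}W_r$ for $a\leq1$. Moreover, $W_r(x,\cdot)\asymp W_r(x',\cdot)$ if $\dist(x,x')\lesssim r$.

Fix $\psi\in C_c^\infty(-c_0,c_0)$ with $\psi=1$ near $0$, and let $\Psi_r:=\psi(r^2L)$. Note that $\Psi_1=0$.

\begin{lemma}\label{le:osc}
For $0<r\leq1$, $\dist(x,y)\leq r$, and $f\in H^s_p(\M)$, we have
\begin{align}
|\Psi_r(x,z)-\Psi_r(y,z)|&\lesssim r^{-1}\dist(x,y)W_r(x,z),\label{eq:low}\\
|f(y)-\Psi_rf(y)|&\lesssim r^sW_{r,p}(\Lambda f)(x).\label{eq:high}
\end{align}
For $r=1$, \eqref{eq:high} holds for all $x,y$. Moreover, there are $k_y\in L_q$ such that $f(y)=\int k_y\Lambda f\dd\mu$ for all $f$.
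\end{lemma}
\begin{proof}
The bound \eqref{eq:low} follows from (F1). Let $g=\Lambda f$, $r_j=2^{-j}r$, and $m(\lambda)=\lambda^{-s/2}(\psi(\lambda/4)-\psi(\lambda))$, so that $m\in C_c^\infty(0,\infty)$. Then
\begin{equation*}
f-\Psi_rf=\sum_{j\geq0}r_j^s\,m(r_j^2L)g.
\end{equation*}
By (F1) and H\"older's inequality, the $j$-th term at $y$ is bounded by a constant times $r_j^sW_{r_j,p}g(y)\lesssim r^s2^{-j(s-d/p)}W_{r,p}g(x)$. This gives \eqref{eq:high}. The kernel of the $j$-th term has $L_q$-norm $\lesssim r_j^{s-d/p}$, so that $r=1$ gives the last claim.
\end{proof}

We choose orthonormal frames measurably in $z\in\M$ and put $\Phi_{z,r}(y):=\exp_z(ry)$. In these coordinates, $\mathrm{d}\mu=r^dJ(y)\dd y$. As $r\to0$, we have $J\to1$, and distances are $(1+o(1))r$ times Euclidean ones, uniformly in $z$ and for bounded $y$. For $\varphi\in C_c^\infty(\R^d)$ and small $r$, define $\varphi_{z,r}\in C^\infty(\M)$ by
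\begin{equation*}
\varphi_{z,r}(\Phi_{z,r}(y)):=r^s\varphi(y)
\end{equation*}
near $z$ and by zero elsewhere. Let $D$ be the Fourier multiplier $|\xi|^s$ on $\R^d$.

\begin{lemma}\label{le:flat}
As $r\to0$,
\begin{equation}\label{eq:near}
\Lambda\varphi_{z,r}(\Phi_{z,r}(y))\to D\varphi(y),
\end{equation}
uniformly in $z$, for bounded $y$, and for $\varphi$ in a bounded subset of $C_c^\infty(\R^d)$. If $\varphi$ is supported in $\ell\B$ and $\kappa>0$, then
\begin{equation}\label{eq:far}
|\Lambda\varphi_{z,r}(x)|\leq C_\kappa\|\varphi\|_1\Big(\frac r{\dist(x,z)}\Big)^{d+s},\qquad\dist(x,z)\geq(1+\kappa)\ell r.
\end{equation}
\end{lemma}
\begin{proof}
The kernel bound in (F2) gives \eqref{eq:far}. In normal coordinates, the full symbol of $\Lambda$ satisfies $|a(x,\xi)-|\xi|_x^s|\lesssim(1+|\xi|)^{s-1}$. This is uniform in the chart because the frame bundle is compact. Up to $O(r^{s+d})$, the left hand side of \eqref{eq:near} is
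\begin{equation*}
(2\pi)^{-d}\int e^{iy\cdot\xi}\,r^sa(ry,\xi/r)\hat\varphi(\xi)\dd\xi,
\end{equation*}
and $|r^sa(ry,\xi/r)-|\xi|^s|\lesssim r^{\min(s,1)}(1+|\xi|)^s$.
\end{proof}

\section{Bounding the worst case error by the distance function}
Let $\pi(x)$ be the point of $X$ closest to $x$, with ties broken by the smallest index, and let $V_j:=\pi^{-1}(x_j)$ be the Voronoi cells.

\begin{theorem}\label{th:main}
Fix $0<\varepsilon<1$. For any points $\{x_j\}_{j=1}^n\subset\M$, there are weights with
\begin{equation*}
(1-\varepsilon)\mu(V_j)\leq w_j^*\leq(1+\varepsilon)\mu(V_j),\qquad\sum_{j=1}^nw_j^*=1,
\end{equation*}
such that, for all $1\leq p\leq\infty$, all $s>d/p$, and all $\{w_j\}_{j=1}^n\subset\R$,
\begin{equation}\label{eq:main}
\wce(\{(x_j,w^*_j)\}_{j=1}^n,H^s_p(\M))\lesssim\|\delta^s\|_q\lesssim\wce(\{(x_j,w_j)\}_{j=1}^n,H^s_p(\M)).
\end{equation}
\end{theorem}
The constants depend only on $\M$, $s$, $p$, and $\varepsilon$, while the weights depend on neither $s$ nor $p$. Since $\|\delta^s\|_q\leq\rho_n^s$, the theorem contains the covering radius bound of \cite{EGO}. The second inequality in \eqref{eq:main} is due to \cite{KS2} for $1<p<\infty$ and to \cite{BEG} for $p=1$. Our proof of it also covers $p=\infty$.

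The construction needs a local length scale. The function $\omega(u):=\log^2(e+u)-1$ is increasing and concave on $[0,\infty)$ with $\omega(0)=0$, hence subadditive. For $K\geq1$, put $\delta_K:=\min(1,K\delta)$ and
\begin{equation}\label{eq:t}
t(x):=\max_{y\in\M}\;\delta_K(y)\,e^{-\omega(\dist(x,y)/\delta_K(y))},
\end{equation}
where terms with $\delta_K(y)=0$ are zero. Then $t$ is continuous and positive, and $\delta_K\leq t\leq\min(1,K\rho_n)$.

\begin{lemma}\label{le:t}
For all $x,y\in\M$ and $\sigma,b,h>0$,
\begin{gather}
t(x)\geq t(y)e^{-\omega(\dist(x,y)/t(y))},\label{eq:slow}\\
\sup_{z\in\M}\int_\M W_{t(x)}(x,z)\dd\mu(x)\leq C_{\M,\sigma},\label{eq:schur}\\
\mu\{t>h\}\leq C_{\M,K,b}\sum_{j\geq0}e^{bj}\mu\{\delta>e^jh/(2K)\}.\label{eq:distr}
\end{gather}
In particular, $\|t^s\|_q\lesssim\|\delta^s\|_q$ for fixed $K$.
\end{lemma}
It is essential that the constant in \eqref{eq:schur} does not depend on $K$.
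\begin{proof}
Let $z$ attain the maximum that defines $t(y)$. Using $z$ as a competitor for $t(x)$, the subadditivity of $\omega$ and $\delta_K(z)\geq t(y)$ give \eqref{eq:slow}.

Put $u_j:=\omega^{-1}(j)=e^{\sqrt{j+1}}-e$ and $t_0:=t(z)$. On $B(z,t_0)$, we have $t\gtrsim t_0$, so that this ball contributes $O(1)$ to \eqref{eq:schur}. Elsewhere, we use
\begin{equation*}
W_{t(x)}(x,z)\leq\frac{t(x)^\sigma}{\dist(x,z)^{d+\sigma}},\qquad\int_{\M\setminus B(z,R)}\frac{\mathrm{d}\mu(x)}{\dist(x,z)^{d+\sigma}}\lesssim R^{-\sigma}.
\end{equation*}
Thus, $\{t\leq et_0\}\setminus B(z,t_0)$ contributes $O(1)$. If $e^jt_0<t(x)\leq e^{j+1}t_0$ with $j\geq1$, then \eqref{eq:slow} forces $\dist(x,z)\geq u_je^jt_0$. These points contribute $O(u_j^{-\sigma})$, which is summable.

If $t(x)>h$, then a maximizer $y$ in \eqref{eq:t} satisfies $e^jh<\delta_K(y)\leq e^{j+1}h$ for some $j\geq0$. Hence, $\delta(y)>h_j:=e^jh/K$ and $\dist(x,y)\leq eKu_{j+1}h_j$. Take a maximal $h_j$-separated subset of $\{\delta>h_j\}$. The balls of radius $h_j/2$ around its points are disjoint and lie in $\{\delta>h_j/2\}$. The concentric balls of radius $(1+eKu_{j+1})h_j$ cover all such $x$. Since $u_{j+1}^d\lesssim e^{bj}$, we obtain \eqref{eq:distr}.

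For $q<\infty$, the last claim follows by integrating \eqref{eq:distr} with $b=sq/2$ against $h^{sq-1}\dd h$. For $q=\infty$, use $t\leq K\rho_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $T$ be the integral operator with kernel
\begin{equation*}
T(x,z):=\Psi_{t(x)}(x,z)-\Psi_{t(x)}(\pi(x),z).
\end{equation*}
If $t(x)=1$, then $T(x,\cdot)=0$. Otherwise, $\delta(x)\leq t(x)/K$. Hence, \eqref{eq:low} and \eqref{eq:schur}, both with $\sigma=1$, yield
\begin{equation}\label{eq:contraction}
\sup_z\int_\M|T(x,z)|\dd\mu(x)\leq C_\M/K.
\end{equation}
We decompose $f-f\circ\pi=Tf+\mathcal Rf$, where
\begin{equation*}
\mathcal Rf(x)=(f-\Psi_{t(x)}f)(x)-(f-\Psi_{t(x)}f)(\pi(x)).
\end{equation*}
By \eqref{eq:high}, $|\mathcal Rf(x)|\lesssim t(x)^sW_{t(x),p}(\Lambda f)(x)$. H\"older's inequality and \eqref{eq:schur} imply, for every Borel set $S$,
\begin{equation}\label{eq:R}
\int_S|\mathcal Rf|\dd\mu\lesssim\|t^s\|_{L_q(S)}\|\Lambda f\|_p.
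\end{equation}

Choose $K$ with $C_\M/K\leq\varepsilon/2$. By \eqref{eq:contraction}, the transpose $T^\top$ has norm at most $\varepsilon/2$ on $L_\infty$. We define
\begin{equation}\label{eq:weights}
w^*:=\sum_{k\geq0}(T^\top)^k1,\qquad w_j^*:=\int_{V_j}w^*\dd\mu,
\end{equation}
which involves neither $s$ nor $p$. Then $|w^*-1|\leq\varepsilon$ and $w^*-T^\top w^*=1$, so that
\begin{equation*}
\int_\M f\dd\mu-\sum_{j=1}^nw_j^*f(x_j)=\int_\M w^*(f-Tf-f\circ\pi)\dd\mu=\int_\M w^*\,\mathcal Rf\dd\mu.
\end{equation*}
Since $\mathcal R1=0$, the weights sum to one. The first inequality in \eqref{eq:main} follows from \eqref{eq:R} and Lemma \ref{le:t}.

For the second inequality, take $K=1$. By Lemma \ref{le:osc}, the error of any weights has the form $\int U\Lambda f\dd\mu$ with $U\in L_q$, and the worst case error is $\|U\|_q$. Fix $0\leq\varphi\in C_c^\infty(\B)$ with integral one. For $z\notin X$ and $r=c\,\delta_1(z)$ with a small constant $c$, the function $\varphi_{z,r}$ vanishes on $X$. By Lemma \ref{le:flat}, $|\Lambda\varphi_{z,r}|\lesssim r^dW_r(z,\cdot)$. Testing with $\varphi_{z,r}$ therefore gives
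\begin{equation*}
\delta_1(z)^s\lesssim W_{\delta_1(z)}U(z).
\end{equation*}
Given $x$, let $z$ be a maximizer in \eqref{eq:t} and $u:=\dist(x,z)/\delta_1(z)$, so that $t(x)=e^{-\omega(u)}\delta_1(z)$. The triangle inequality shows
\begin{equation*}
W_{\delta_1(z)}(z,\cdot)\leq(1+u)^{d+\sigma}e^{\sigma\omega(u)}W_{t(x)}(x,\cdot).
\end{equation*}
With $\sigma=s/2$, we arrive at
\begin{equation*}
\delta(x)^s\lesssim t(x)^s\lesssim(1+u)^{d+\sigma}e^{-\sigma\omega(u)}W_{t(x)}U(x)\lesssim W_{t(x)}U(x).
\end{equation*}
By \eqref{eq:schur} and Schur's test, the right hand side has $L_q$-norm $\lesssim\|U\|_q$.
\end{proof}

\begin{remark}
If $f$ is admissible, then its positive part satisfies $f_+\leq|Tf|+|\mathcal Rf|$. Given $\kappa>0$, choose $K$ with $C_\M/K\leq\kappa$. Then \eqref{eq:contraction} and \eqref{eq:R} give
\begin{equation}\label{eq:plus}
\int_Sf_+\dd\mu\leq\kappa\|f\|_1+C\|t^s\|_{L_q(S)}.
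\end{equation}
Since $\|f\|_1\leq2\|f_+\|_1$, the choice $S=\M$ and $\kappa=1/4$ yields
\begin{equation}\label{eq:L1}
\|f\|_1\lesssim\|\delta^s\|_q.
\end{equation}
\end{remark}

\section{Consequences for random points}
By random points, we mean the first $n\geq2$ terms of a sequence of independent samples from $\mu$.

\begin{corollary}\label{co:random}
Let $\{x_j\}_{j=1}^n$ be random points and $u\geq0$. With probability at least $1-e^{-u}$, the weights of Theorem \ref{th:main} satisfy, for all $1\leq p\leq\infty$ and $s>d/p$ simultaneously,
\begin{equation*}
\wce(\{(x_j,w^*_j)\}_{j=1}^n,H^s_p(\M))\lesssim n^{-s/d}+\Big(\frac{u+\log n}{n}\Big)^{s/d+1/q}.
\end{equation*}
\end{corollary}
For $p>1$, all moments of $n^{s/d}\wce$ are thus bounded, so that positive weights attain the optimal rate without a logarithm.
\begin{proof}
For $0<h\leq1$, fix a partition of $\M$ into $\lesssim h^{-d}$ cells of diameter at most $h$ and of measures $m_i\gtrsim h^d$. The Voronoi cells of a maximal $h/2$-separated set will do. Let $\Omega_h$ be the union of the cells that miss $X$, so that $\{\delta>h\}\subset\Omega_h$. A fixed set of measure $m$ misses $X$ with probability at most $e^{-nm}$. For $0<a<1$, expanding the product gives
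\begin{equation*}
\EE e^{(1-a)n\mu(\Omega_h)}\leq\EE\prod_i\big(1+e^{(1-a)nm_i}1_{\{\text{cell $i$ misses $X$}\}}\big)\leq\prod_i(1+e^{-anm_i}).
\end{equation*}
Consequently,
\begin{equation}\label{eq:empty}
\PP(\mu(\Omega_h)\geq v)\leq\exp\big(-(1-a)nv+Ch^{-d}e^{-canh^d}\big).
\end{equation}
Put $\varrho^d:=(u+\log n)/n$. We apply \eqref{eq:empty} with $a=1/2$ and $v=2Ce^{-cnh^d/2}+2\varrho^d$ to the at most $n$ dyadic numbers $h\in[n^{-1/d},1]$. After adjusting constants, we obtain, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:good}
\mu\{\delta>h\}\lesssim e^{-cnh^d}+\varrho^d\quad\text{for all }h>0,\qquad\rho_n\lesssim\varrho.
\end{equation}
The second bound follows from the first since $\mu\{\delta>\rho_n/2\}\gtrsim\rho_n^d$ and $n\varrho^d\geq\log n$. Integration over $0<h\leq\rho_n$, or the second bound if $q=\infty$, gives
\begin{equation}\label{eq:good2}
\|\delta^s\|_q\lesssim n^{-s/d}+\varrho^{d\alpha}.
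\end{equation}
It remains to apply Theorem \ref{th:main}.
\end{proof}

\section{Localizing the worst case error}\label{sec:local}
To identify constants, we shall compare $e_n$ with Euclidean problems in small balls, losing only a factor close to one. This section is deterministic. Define
\begin{equation}\label{eq:A}
\sA:=\sup\Big\{\frac{\int\varphi}{|\{\varphi>0\}|^\alpha\,\|D\varphi\|_p}:\varphi\in C_c^\infty(\R^d),\ \int\varphi>0\Big\}.
\end{equation}
The quotient is invariant under dilations. For a finite set $Y\subset\B$, let
\begin{equation}\label{eq:E}
\cE(Y):=\sup\Big\{\int\varphi:\varphi\in C_c^\infty(\B),\ \|D\varphi\|_p\leq1,\ \varphi\leq0\text{ on }Y\Big\}.
\end{equation}
Fix a dense sequence $\varphi_1=0,\varphi_2,\ldots$ in $\{\varphi\in C_c^\infty(\B):\|D\varphi\|_p\leq1\}$, and define $\cE_m$ as in \eqref{eq:E} using only $\varphi_1,\ldots,\varphi_m$. Every competitor can be approximated by competitors that are strictly negative on $Y$. Hence, $\cE_m\uparrow\cE$, and $\cE$ is measurable.

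For $0<\eta\leq1$, we call $Y$ \emph{$\eta$-dense} if every point of $\B$ is within distance $\eta$ of $Y\cup\partial\B$. We fix $0<\beta<\min(1,s-d/p)$.

\begin{lemma}\label{le:euclid}
We have $0<\sA<\infty$, the function $\cE$ is bounded, and the following holds.
\begin{itemize}
\item[a)] If $Y$ is $\eta$-dense, then each competitor in \eqref{eq:E} with $\int\varphi\geq0$ satisfies $\|\varphi\|_1\lesssim\eta^\beta$. In particular, $\cE(Y)\lesssim\eta^\beta$.
\item[b)] If $\Omega\subset\B$ is measurable and every point of $\B\setminus\Omega$ is within distance $\eta$ of $Y\cup\partial\B$, then $\cE(Y)\leq\sA|\Omega|^\alpha+C\eta^\beta$.
\item[c)] Let $\B'$ be an open ball, $\chi\in C_c^\infty(\B')$ with $0\leq\chi\leq1$, and $\kappa>0$. Then
\begin{equation*}
\|D(\chi\varphi)\|_p\leq(1+\kappa)\|D\varphi\|_{L_p(\B')}+C_{\chi,\kappa}\|\varphi\|_1,\qquad\varphi\in C_c^\infty(\R^d).
\end{equation*}
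\end{itemize}
\end{lemma}
\begin{proof}
Split $\varphi\in C_c^\infty(\R^d)$ smoothly into frequencies below $a\leq1$ and dyadic pieces of frequency $R=2^ja$. By Young's inequality, their $C^\beta$-norms are $\lesssim a^d\|\varphi\|_1$ and $\lesssim(1+R^\beta)R^{d/p-s}\|D\varphi\|_p$, respectively. Thus,
\begin{equation*}
\|\varphi\|_{C^\beta}\leq Ca^d\|\varphi\|_1+C_a\|D\varphi\|_p.
\end{equation*}
Suppose that $\varphi$ is supported in $\B$, or that $\int\varphi>0$ and $|\{\varphi>0\}|=1$. In both cases $\|\varphi\|_1\lesssim\|\varphi\|_\infty$, and a small $a$ gives $\|\varphi\|_{C^\beta}\lesssim\|D\varphi\|_p$. Hence, $\cE$ is bounded and $\sA<\infty$. Clearly, $\sA>0$.

In a), the H\"older bound gives $\varphi\leq C\eta^\beta$, and $\|\varphi\|_1\leq2\|\varphi_+\|_1$. In b), it gives $\varphi\leq C\eta^\beta$ outside $\Omega$. Fix $0\leq\varphi_0\in C_c^\infty(\R^d)$ with $\varphi_0=1$ on $\B$. Then $\varphi-C\eta^\beta\varphi_0$ is nonpositive outside $\Omega$, and we apply \eqref{eq:A} to it.

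For c), we use the standard pseudodifferential calculus, cf.~\cite{Taylor}. Cutting off the convolution kernel of $D$ smoothly outside a small ball gives $D=P+P'$. Here, $P$ is elliptic of order $s$, and $P'$ is convolution with a function in $L_1\cap L_\infty$. Let $Q$ be a parametrix of $P$ whose kernel is cut off in the same way. If the ball is small enough, then the kernel of $N:=[P,\chi]Q$ has compact support in $\B'\times\B'$. It is $O(|x-y|^{1/2-d})$ because $N$ has order $-1$. Write $N=N_1+N_2$, where $N_1$ is the part so close to the diagonal that its norm on $L_p(\B')$ is at most $\kappa$, and $N_2$ has a smooth kernel. Both $[P,\chi]-NP$ and $N_2P$ have smooth, compactly supported kernels. Therefore,
\begin{equation*}
D(\chi\varphi)=\chi D\varphi+N_1D\varphi+\big([P',\chi]-N_1P'+N_2P+[P,\chi]-NP\big)\varphi,
\end{equation*}
and the operator in parentheses is bounded from $L_1$ to $L_p$.
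\end{proof}

Let $Y_{z,r}:=\{y\in\B:\Phi_{z,r}(y)\in X\}$ be the rescaled points near $z$. For a Borel set $Z\subset\M$ and a function $\mathcal F$ of finite subsets of $\B$, put
\begin{equation*}
\langle\mathcal F\rangle_{Z,r}:=r^s|\B|^{-1/q}\,\|z\mapsto\mathcal F(Y_{z,r})\|_{L_q(Z)}.
\end{equation*}
A nonzero radial function $0\leq\chi\in C_c^\infty(\B)$, which we identify with its profile, defines a smoothed indicator function
\begin{equation*}
\zeta_{Z,r}(x):=\frac1{r^d\int\chi}\int_Z\chi(\dist(x,z)/r)\dd\mu(z).
\end{equation*}
It vanishes outside $Z^r$. Uniformly as $r\to0$, it is at most $1+o(1)$, it equals $1+o(1)$ where $B(x,r)\subset Z$, and its integral is $(1+o(1))\mu(Z)$.

\begin{proposition}[Cutting]\label{pr:cut}
For each $0<\kappa<1$, there are $\chi$ and $\eta$ such that the following holds for every $\varepsilon>0$ and all $r<r_0(\kappa,\varepsilon)$. If $Y_{z,r}$ is $\eta$-dense for all $z\in Z$, and $f$ is admissible, then
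\begin{equation*}
\int_\M\zeta_{Z,r}f\dd\mu\leq(1+\kappa)\langle\cE\rangle_{Z,r}\|\Lambda f\|_{L_p(Z^r)}+\kappa\|f\|_1+\varepsilon r^s\mu(Z)^{1/q}.
\end{equation*}
\end{proposition}
\begin{proof}
Let $(1+\kappa')^4=1+\kappa$. Choose a concentric ball $\B'$ of radius less than one and a radial $\chi\in C_c^\infty(\B')$ with $0\leq\chi\leq1$ and $(1+\kappa')\int\chi\geq|\B|$. Let $g=\Lambda f$ and, for $z\in Z$,
\begin{equation*}
a_z:=r^{-s}W_rf(z),\qquad b_z:=W_{r,p}g(z),\qquad c_z:=r^{-d/p}\|g\|_{L_p(B(z,r))}.
\end{equation*}
By Fubini's theorem, these functions of $z$ satisfy, for small $r$,
\begin{equation}\label{eq:abc}
\|a\|_1\lesssim r^{-s}\|f\|_1,\qquad\|b\|_p\lesssim1,\qquad\|c\|_{L_p(Z)}\leq(1+\kappa')|\B|^{1/p}\|g\|_{L_p(Z^r)}.
\end{equation}

Put $F:=r^{-s}1_{2\B}\,f\circ\Phi_{z,r}$ and $G:=1_\B\,g\circ\Phi_{z,r}$. Let $F_h:=\vartheta_h*F$, where $\vartheta_h\geq0$ is a standard mollifier of small radius $h$. Then $\|F_h\|_1\leq\|F\|_1\lesssim a_z$. All constants below are independent of $h$ and $\eta$, provided that $r$ is small in terms of $h$.

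Lemma \ref{le:osc} at the scale $\ell r$, with $\ell=h^{1/(d+2)}$, gives
\begin{equation}\label{eq:moll}
\sup_\B|F_h-F|\leq C(h\ell^{-d-1}a_z+\ell^{s-d/p}b_z)\leq\varepsilon_h(a_z+b_z),
\end{equation}
where $\varepsilon_h\to0$ as $h\to0$. For $y\in\B'$, the functions $\vartheta^y:=\vartheta_h(y-\cdot)$ form a bounded subset of $C_c^\infty(\B)$ and have $L_1$-norm one. In the identity
\begin{equation*}
\int_\M g\,\vartheta^y_{z,r}\dd\mu=\int_\M f\,\Lambda\vartheta^y_{z,r}\dd\mu,
\end{equation*}
we use \eqref{eq:near} on $B(z,2r)$ and \eqref{eq:far} on its complement. After division by $r^{s+d}$, this yields
\begin{equation*}
\vartheta_h*(GJ)(y)=DF_h(y)+O(a_z),\qquad y\in\B'.
\end{equation*}
Young's inequality and Lemma \ref{le:euclid}\,c) now give
\begin{equation*}
\|D(\chi F_h)\|_p\leq(1+\kappa')^2c_z+Ca_z.
\end{equation*}

By \eqref{eq:moll}, the function $\varphi:=\chi\cdot(F_h-\varepsilon_h(a_z+b_z))$ is at most $\chi F$, hence nonpositive on $Y_{z,r}$. Thus, $\int\varphi\leq\cE(Y_{z,r})\|D\varphi\|_p$. Using \eqref{eq:moll} again, $J\to1$, and $\cE(Y_{z,r})\lesssim\eta^\beta$, we get
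\begin{equation*}
\int\chi FJ\leq(1+\kappa')^2\cE(Y_{z,r})c_z+C(\eta^\beta+\varepsilon_h)a_z+C\varepsilon_hb_z.
\end{equation*}
We multiply by $r^s/\int\chi$ and integrate over $z\in Z$. The left hand side becomes $\int\zeta_{Z,r}f\dd\mu$. The claim follows from H\"older's inequality and \eqref{eq:abc} if $\eta$ is small in terms of $\kappa$, and $h$ is small in terms of $\kappa$ and $\varepsilon$.
\end{proof}

\begin{proposition}[Gluing]\label{pr:glue}
Let $p>1$. For each $0<\kappa<1$, there is $\eta$ such that the following holds for every $m$, every $\varepsilon>0$, and all $r<r_0(\kappa,m,\varepsilon)$. If $Y_{z,r}$ is $\eta$-dense for all $z\in Z$, then there is $f\in C^\infty(\M)$ with $f\leq0$ on $X$ and
\begin{equation*}
\int_\M f\dd\mu\geq\langle\cE_m\rangle_{Z,r}-\varepsilon r^s,\qquad\Lambda f=g_1+g_2,
\end{equation*}
where $g_1$ vanishes outside $Z^{2r}$, $\|g_1\|_p\leq1+\kappa$, and $\|g_2\|_p\leq\kappa$.
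\end{proposition}
\begin{proof}
Let $\varphi^z$ be the first maximizer for $\cE_m(Y_{z,r})$. Choose a function $a\geq0$, vanishing outside $Z$, with $\|a\|_p\leq1$ and $\int a(z)\cE_m(Y_{z,r})\dd\mu(z)=\|\cE_m(Y_{\cdot,r})\|_{L_q(Z)}$. The function
\begin{equation*}
f:=|\B|^{-1/q}r^{-d}\int_Za(z)\,\varphi^z_{z,r}\dd\mu(z)
\end{equation*}
is nonpositive on $X$. It has the required integral since $\int\varphi^z_{z,r}\dd\mu=r^{s+d}(\cE_m(Y_{z,r})+o(1))$.

Fix $1<\ell<2$ with $\ell^d<1+\kappa$. Let $g_1(x)$ be the contribution of $z\in B(x,\ell r)$ to $\Lambda f(x)$, and let $g_2$ be the rest. Only finitely many functions $\varphi^z$ occur, so that \eqref{eq:near} gives $\|\Lambda\varphi^z_{z,r}\|_{L_p(B(z,\ell r))}\leq(1+o(1))r^{d/p}$ uniformly. H\"older's inequality in $z$ and Fubini's theorem imply
\begin{equation*}
\|g_1\|_p\leq(1+o(1))|\B|^{-1/q}r^{-d}\,(|\B|\ell^dr^d)^{1/q}\,r^{d/p}\leq1+\kappa.
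\end{equation*}
By \eqref{eq:far} and Lemma \ref{le:euclid}\,a), we have $|g_2|\leq C_\kappa\eta^\beta W_ra$. Hence, $\|g_2\|_p\leq\kappa$ for small $\eta$.
\end{proof}

\section{Exact asymptotics for random points}
Let $\Pi_\lambda$ be a Poisson process of intensity $\lambda$ on $\B$. For $p>1$, put
\begin{equation*}
\sC(\lambda):=\lambda^{s/d}|\B|^{-1/q}\big(\EE\,\cE(\Pi_\lambda)^q\big)^{1/q}.
\end{equation*}

\begin{theorem}\label{th:exact}
Suppose $1<p\leq\infty$ and $s>d/p$, and let $\theta:=d/(sq+d)$. Then $\sC:=\lim_{\lambda\to\infty}\sC(\lambda)$ exists in $(0,\infty)$. For random points, $n^{s/d}e_n\to\sC$ almost surely and in all moments, and
\begin{equation}\label{eq:ldp}
\lim_{n\to\infty}n^{-\theta}\log\PP\big(n^{s/d}e_n>\tau\big)=-\Big(\frac{\tau^q-\sC^q}{\sA^q}\Big)^\theta,\qquad\tau>\sC.
\end{equation}
\end{theorem}
Note that $\sA$ and $\sC$ depend only on $d$, $s$, and $p$. The rate in \eqref{eq:ldp} is the cost of a single hole of measure $\asymp n^{\theta-1}$ whose shape is optimized through \eqref{eq:A}.

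We prepare the proof by two observations. First, let $r=(\lambda/n)^{1/d}$ with $\lambda$ fixed, and let $\mathcal F$ be bounded and measurable. The set $Y_{z,r}$ has a binomial number of points with mean tending to $\lambda|\B|$, and their density is proportional to $J$. It therefore converges to $\Pi_\lambda$ in total variation, uniformly in $z$. Moving one $x_j$ changes $\int\mathcal F(Y_{z,r})\dd\mu(z)$ by $O(1/n)$. The bounded differences inequality \cite{McD} yields, for each $\varepsilon>0$, some $c>0$, and all large $n$,
\begin{equation}\label{eq:lln}
\PP\Big(\Big|\int_\M\mathcal F(Y_{z,r})\dd\mu(z)-\EE\mathcal F(\Pi_\lambda)\Big|>\varepsilon\Big)\leq e^{-cn}.
\end{equation}
Also, a union bound shows that $\Pi_\lambda$ fails to be $\eta$-dense with probability at most $C_\eta e^{-c_\eta\lambda}$.

Second, suppose that $R\to0$. If $\rho_n\leq\eta R/2$, then every $Y_{z,R}$ is $\eta$-dense. For $h\leq R/2$, Lemma \ref{le:euclid}\,b) and $\{\delta>h\}\subset\Omega_h$ give
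\begin{equation}\label{eq:hole}
\cE(Y_{z,R})\leq(\sA+o(1))R^{-d\alpha}\mu(\Omega_h\cap B(z,R))^\alpha+C(h/R)^\beta.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:exact}]
Let $\sC_-$ and $\sC_+$ be the lower and upper limits of $\sC(\lambda)$. Put $\varrho^d:=n^{\theta-1}$ and $\gamma:=sq$. Then
\begin{equation*}
\alpha q=1/\theta>1,\qquad\varrho^{d\alpha}=\varrho^{s+d/q}=n^{-s/d}.
\end{equation*}

\emph{Upper bound.} Suppose $\sC_-<\infty$ and fix $v>0$. We claim that
\begin{equation}\label{eq:upper}
\PP(n^{s/d}e_n>\tau)\leq e^{-(v+o(1))n^\theta}\qquad\text{if }\tau>(\sC_-^q+\sA^qv^{1/\theta})^{1/q}.
\end{equation}
We may discard finitely many events of probability at most $e^{-(v+o(1))n^\theta}$. Taking $u=vn^\theta$ in the proof of Corollary \ref{co:random}, we may thus assume \eqref{eq:good} and \eqref{eq:good2} with the present $\varrho$ and constants depending on $v$. Let $f$ be admissible. By \eqref{eq:L1},
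\begin{equation}\label{eq:fL1}
\|f\|_1\leq C_vn^{-s/d}.
\end{equation}
Fix $0<\kappa<1$. Take $t$ as in \eqref{eq:plus}, and $\chi,\eta$ as in Proposition \ref{pr:cut}.

\emph{Step 1: negligible sets.} Inserting \eqref{eq:good} into \eqref{eq:distr} with $b=\gamma/2$ gives
\begin{equation}\label{eq:tdistr}
\mu\{t>h\}\lesssim e^{-cnh^d}+\varrho^d(\varrho/h)^{\gamma/2},\qquad h\geq n^{-1/d}.
\end{equation}
Let $0<a<1$ and $\ell=a^{-1/(2\gamma)}$. If $S\subset\{t\leq a\varrho\}$ and $\mu(S)\leq a$, then
\begin{align*}
\int_St^\gamma\dd\mu&\leq a\ell^\gamma n^{-\gamma/d}+\int_{\ell n^{-1/d}}^{a\varrho}\gamma h^{\gamma-1}\mu\{t>h\}\dd h\\
&\lesssim n^{-\gamma/d}\Big(a^{1/2}+\int_\ell^\infty h^{\gamma-1}e^{-ch^d}\dd h+a^{\gamma/2}\Big)
\end{align*}
for large $n$, with constants independent of $a$. By \eqref{eq:plus}, we can fix $a$ so small that all such sets satisfy
\begin{equation}\label{eq:neglect}
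\int_Sf_+\dd\mu\leq\kappa\|f\|_1+\kappa n^{-s/d}.
\end{equation}

\emph{Step 2: large holes.} Let $\Gamma:=\{t>a\varrho\}$, and let $R$ be a fixed multiple of $\varrho$ for which \eqref{eq:good} ensures $\rho_n\leq\eta R/2$. By \eqref{eq:slow}, we have $t\gtrsim\varrho$ on $\Gamma^{3R}$, so that \eqref{eq:tdistr} gives $\mu(\Gamma^{3R})\lesssim\varrho^d$. The set $Z_1:=\Gamma^R$ thus satisfies
\begin{equation}\label{eq:Z1}
R^s\mu(Z_1)^{1/q}\lesssim n^{-s/d}.
\end{equation}
Let $h$ be a small fixed multiple of $\varrho$. Since the parameter in \eqref{eq:empty} can be taken arbitrarily small, we may assume $\mu(\Omega_h)\leq v\varrho^d$. As $\alpha q>1$, Fubini's theorem gives
\begin{equation*}
\int_\M\mu(\Omega_h\cap B(z,R))^{\alpha q}\dd\mu(z)\leq(1+o(1))|\B|R^d\mu(\Omega_h)^{\alpha q}.
\end{equation*}
If $h/\varrho$ is small enough, then \eqref{eq:hole} and \eqref{eq:Z1} lead to
\begin{equation}\label{eq:big}
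\langle\cE\rangle_{Z_1,R}\leq(\sA v^\alpha+\kappa)n^{-s/d}.
\end{equation}

\emph{Step 3: the bulk.} Choose $\lambda$ such that $\sC(\lambda)<\sC_-+\kappa$ and $\Pi_\lambda$ fails to be $\eta$-dense with probability less than $\kappa a/2$. Put $r=(\lambda/n)^{1/d}$ and
\begin{equation*}
Z_2:=\{z\notin\Gamma^{3R}:Y_{z,r}\text{ is $\eta$-dense}\}.
\end{equation*}
By \eqref{eq:lln} and $\mu(\Gamma^{3R})\to0$, we may assume
\begin{equation}\label{eq:small}
\langle\cE\rangle_{Z_2,r}\leq\langle\cE\rangle_{\M,r}\leq(\sC_-+\kappa)n^{-s/d},\qquad\mu(\M\setminus Z_2)\leq\kappa a/2.
\end{equation}

\emph{Step 4: summation.} For large $n$, the sets $Z_1^R$ and $Z_2^r$ are disjoint. Hence, $\xi:=1-\zeta_{Z_1,R}-\zeta_{Z_2,r}$ satisfies $-o(1)\leq\xi\leq1$. Moreover, $\xi=o(1)$ on $\Gamma$ and $\int\xi\dd\mu\leq\kappa a/2+o(1)$. Thus, $S:=\{\xi>\kappa\}$ misses $\Gamma$ and has measure at most $a$. By \eqref{eq:neglect},
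\begin{equation*}
\int_\M\xi f\dd\mu\leq\kappa\|f\|_1+\int_Sf_+\dd\mu\leq2\kappa\|f\|_1+\kappa n^{-s/d}.
\end{equation*}
We apply Proposition \ref{pr:cut} to $(Z_1,R)$ and to $(Z_2,r)$. By \eqref{eq:Z1} and $r^s=\lambda^{s/d}n^{-s/d}$, a small $\varepsilon$ makes its last term at most $\kappa n^{-s/d}$ in both cases. The pair of the $L_p$-norms of $\Lambda f$ on $Z_1^R$ and $Z_2^r$ has $\ell_p$-norm at most one. H\"older's inequality with \eqref{eq:fL1}, \eqref{eq:big}, and \eqref{eq:small} gives
\begin{equation*}
n^{s/d}\int_\M f\dd\mu\leq(1+\kappa)\big((\sC_-+\kappa)^q+(\sA v^\alpha+\kappa)^q\big)^{1/q}+(4C_v+3)\kappa.
\end{equation*}
The discarded events do not depend on $f$, and $C_v$ does not depend on $\kappa$. By \eqref{eq:dual}, this proves \eqref{eq:upper}. Since always $e_n\gtrsim\|\delta^s\|_q\gtrsim n^{-s/d}$, a small $v$ in \eqref{eq:upper} also shows $\sC_->0$.

\emph{Lower bound.} Fix $0<c_1<\sC_+$ and $0<\kappa<1$, and take $\eta$ from Proposition \ref{pr:glue}. Replacing $\cE$ by zero on sets that are not $\eta$-dense changes $\sC(\lambda)$ by $O(\lambda^{s/d}e^{-c\lambda})$. By monotone convergence, there are therefore $\lambda$ and $m$ with
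\begin{equation*}
\lambda^{s/d}|\B|^{-1/q}\big(\EE\,\cE_m(\Pi_\lambda)^q1_{\{\Pi_\lambda\text{ is $\eta$-dense}\}}\big)^{1/q}>c_1.
\end{equation*}
Fix $z_0\in\M$, put $r=(\lambda/n)^{1/d}$, and let $Z$ consist of all $z\notin B(z_0,2\sqrt\varrho)$ for which $Y_{z,r}$ is $\eta$-dense. Outside an event of probability $e^{-cn}$, \eqref{eq:lln} and Proposition \ref{pr:glue} provide a function $f_1$ with $f_1\leq0$ on $X$ and $\int f_1\dd\mu\geq c_1n^{-s/d}$. It satisfies $\Lambda f_1=g_1+g_2$, where $\|g_1\|_p\leq1+\kappa$, $\|g_2\|_p\leq\kappa$, and $g_1$ vanishes on $B(z_0,\sqrt\varrho)$. In particular,
\begin{equation}\label{eq:lowertail}
\PP\big(n^{s/d}e_n<c_1/(1+2\kappa)\big)\leq e^{-cn}.
\end{equation}
Corollary \ref{co:random} now shows $\sC_+<\infty$, and \eqref{eq:upper} with small $v$ shows $\sC_+\leq\sC_-$. So $\sC$ exists. Almost sure convergence follows from \eqref{eq:upper}, \eqref{eq:lowertail}, and the Borel--Cantelli lemma. The moment bounds from Corollary \ref{co:random} upgrade it to convergence in all moments.

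It remains to add a hole. Let $v>0$ and $0<c_2<\sA v^\alpha$. By \eqref{eq:A}, there is $\varphi\in C_c^\infty(\R^d)$ with
\begin{equation}\label{eq:profile}
|\{\varphi>0\}|=v,\qquad\|D\varphi\|_p=1,\qquad\int\varphi>c_2.
\end{equation}
Then $f_2:=\varrho^{-d/p}\varphi_{z_0,\varrho}$ satisfies $\int f_2\dd\mu\geq c_2n^{-s/d}$ for large $n$. By Lemma \ref{le:flat}, for each large $\ell$, the $L_p$-norm of $\Lambda f_2$ is at most $1+o(1)$ on $B(z_0,\ell\varrho)$ and $O(\ell^{-s})$ outside. Hence, it is at most $1+o(1)$ on $\M$ and $o(1)$ outside $B(z_0,\sqrt\varrho)$.

The probability that $f_2\leq0$ on $X$ is
\begin{equation*}
(1-(v+o(1))\varrho^d)^n=e^{-(v+o(1))n^\theta}.
\end{equation*}
Since $\theta<1$, this is unaffected by removing the event on which $f_1$ is not available. For $y_1,y_2\geq0$ with $\|(y_1,y_2)\|_{\ell_p}=1$, the function $f=y_1f_1+y_2f_2$ is then nonpositive on $X$, and $\|\Lambda f\|_p\leq1+2\kappa+o(1)$. Optimizing over $y_1,y_2$ gives
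\begin{equation*}
\PP\Big(n^{s/d}e_n>\frac{(c_1^q+c_2^q)^{1/q}}{1+3\kappa}\Big)\geq e^{-(v+o(1))n^\theta}.
\end{equation*}
The threshold can be taken arbitrarily close to $(\sC^q+\sA^qv^{1/\theta})^{1/q}$. Combining this with \eqref{eq:upper}, and letting $v$ approach $((\tau^q-\sC^q)/\sA^q)^\theta$ from either side, we obtain \eqref{eq:ldp}.
\end{proof}

For $p=1$, the largest holes determine even the typical error.

\begin{theorem}\label{th:one}
Suppose $p=1$ and $s>d$. For random points, $(n/\log n)^{s/d}e_n\to\sA$ almost surely and in all moments, and
\begin{equation*}
\PP\Big(e_n>\sA\big(\tfrac{v\log n}{n}\big)^{s/d}\Big)=n^{1-v+o(1)},\qquad v>1.
\end{equation*}
\end{theorem}
\begin{proof}
Now $q=\infty$ and $\alpha=s/d$. Put $\varrho^d:=\log(n)/n$, and fix $v>1$ and $0<\kappa<1$. By \eqref{eq:good} and \eqref{eq:L1}, with probability at least $1-n^{-v}$, we have $\rho_n\lesssim\varrho$ and $\|f\|_1\leq C_v\varrho^s$ for all admissible $f$. Let $R$ be a large and $h$ a small fixed multiple of $\varrho$. Proposition \ref{pr:cut} with $Z=\M$ and \eqref{eq:hole} give, for large $n$,
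\begin{equation*}
e_n\leq(1+2\kappa)\sA\sup_z\mu(\Omega_h\cap B(z,R))^{s/d}+(2C_v+1)\kappa\varrho^s.
\end{equation*}
If $\mu(\Omega_h\cap B(z,R))>v\varrho^d$ for some $z$, then $X$ misses a union of cells that has diameter at most $4R$ and measure greater than $v\varrho^d$. Since $R/h$ is fixed, there are $\lesssim h^{-d}\lesssim n$ such unions. Each is missed with probability at most $n^{-v}$. Therefore,
\begin{equation}\label{eq:oneup}
\PP(e_n>\tau\varrho^s)\lesssim n^{1-v}\qquad\text{if }\tau>\sA v^{s/d}.
\end{equation}

Conversely, let $v>0$ and $0<\tau<\sA v^{s/d}$, and take $\varphi$ as in \eqref{eq:profile} with $c_2=\tau$. There are $\gtrsim\varrho^{-d}$ centers $z$ for which the functions $\varrho^{-d}\varphi_{z,\varrho}$ have disjoint supports. As shown above, their norms are at most $1+o(1)$. Each set $\{\varphi_{z,\varrho}>0\}$ misses $X$ with probability $n^{-v+o(1)}$, and then $e_n>\tau\varrho^s$. Multinomial counts are negatively associated \cite{JP}, so the probability that $X$ meets all these sets is at most the product of the individual probabilities. Thus,
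\begin{equation}\label{eq:onelow}
\PP(e_n\leq\tau\varrho^s)\leq\exp(-n^{1-v+o(1)}).
\end{equation}
The tail formula follows from \eqref{eq:oneup} and \eqref{eq:onelow} by varying $v$.

For $v<1$, \eqref{eq:onelow} is summable. For $v>1$, \eqref{eq:oneup} is summable along every geometric sequence, and $e_n$ is nonincreasing in $n$. This gives almost sure convergence. Corollary \ref{co:random} again provides the moment bounds.
\end{proof}

\begin{example}[The circle]
Let $d=1$. For $s=1$ and $p=2$, an interval of length $\ell$ between consecutive points of $Y\cup\partial\B$ contributes $\ell^3/12$ to $\cE(Y)^2$. This gives $\sC^2=1/2$, and likewise $\sA^2=1/12$. Hence,
\begin{equation*}
\log\PP(ne_n>\tau)\sim-\big((12\tau^2-6)n\big)^{1/3},\qquad\tau>1/\sqrt2.
\end{equation*}
For $s=2$ and $p=1$, let $\Omega=\{\varphi>0\}$ have measure one. Let $-U''=1$ in $\Omega$ and $U=0$ elsewhere, with $U$ continuous. Then $0\leq U\leq1/8$, so that
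\begin{equation*}
\int\varphi\leq\int_\Omega\varphi=-\int(U-\tfrac1{16})\varphi''\leq\tfrac1{16}\|\varphi''\|_1.
\end{equation*}
Mollified hat functions show that this is sharp. Thus, $e_n\sim\frac1{16}(\log(n)/n)^2$ almost surely.
\end{example}

\section{Relations to Bayesian Monte Carlo}
Suppose that the integrand is a centered Gaussian process whose covariance is the reproducing kernel of $H^s_2(\M)$. For given points, the mean squared error of a cubature rule then equals its squared worst case error. The minimum over all real weights is the posterior variance of the integral, cf.~\cite{Briol}. The minimizing weights depend on $s$ and need not be positive. By Theorem \ref{th:main}, the probability measure with masses $w_j^*$ at the points $x_j$ matches the posterior variance up to a factor that is independent of the points. This holds for every $s>d/2$, although \eqref{eq:weights} makes no reference to the prior.

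\section{Perspectives}
On closed manifolds, neither positivity of the weights nor ignorance of the smoothness affects the order of the worst case error, whatever the points are. For random points and optimized nonnegative weights, we have also identified the leading term and the upper tail exponent. Several questions are not settled here. The constants $\sA$ and $\sC$ are characterized variationally, and we do not know whether the optimal hole in \eqref{eq:A} is always a ball. We have not determined the limiting constant of the universal weights \eqref{eq:weights}. Finally, Proposition \ref{pr:cut} uses that the constraint in \eqref{eq:dual} is one-sided, so that exact tails for unconstrained weights would need a further argument.

\end{document}
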